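\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ed}{\mathsf{e}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Guesswork Under Sparse Parity Checks:\\
Gallager's Ensemble Has the Optimal Exponent\\ at Every Integer Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number $G$ of guesses needed to find the noise vector inside its syndrome coset when the parity checks are sparse. Fix a binary memoryless symmetric channel and integers $1\le d<k$, and let $\Lambda_{d,k}(\rho)$ be the growth rate of $\Eb[G^\rho]$ for Gallager's $(d,k)$-regular ensemble. For every positive integer $\rho$, we prove that every binary linear code of length $n$ and rate at least $1-d/k$, defined by checks of weight at most $k$, satisfies
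\[
\Eb[G^\rho]\ \ge\ (1+n\ln 2)^{-\rho}\exp\bigl(n\Lambda_{d,k}(\rho)\bigr).
\]
Thus a random regular code has the smallest exponent in this class. We also determine the ensemble exponent exactly, at all degrees and noise levels, for $\rho\in(0,1]\cup[2,3]\cup[4,5]\cup\cdots$, a set containing every positive integer. It equals the random-code expression plus a variational penalty, which is strictly positive on every channel of positive capacity. The formula comes from a transfer theorem that, at the same orders, exchanges a layer of random checks for a memoryless side channel under an arbitrary noise law. This also gives the exponent for Markov noise with positive transition probabilities. The remaining real orders are not settled here.
\end{abstract}

\begin{IEEEkeywords}
Guesswork, coset decoding, LDPC codes, R\'enyi entropy, transfer theorem, graph lifts, Bethe bound.
\end{IEEEkeywords}

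%==================================================================
\section{Introduction}
%==================================================================

Guesswork, introduced by Massey~\cite{massey}, has moments that Ar{\i}kan~\cite{arikan} expressed through R\'enyi entropy of order $1/(1+\rho)$. It measures the cost of decoders that guess the noise~\cite{grand}. Tavakoli~\cite{tavakoli} considered guessing within the syndrome coset. For random linear codes of rate $R$ on the binary symmetric channel above capacity, that paper gives the exponent $\rho\,(h_{1/(1+\rho)}(p)-(1-R)\ln2)$, in nats. For Gallager's ensemble~\cite{gallager} it gives an expression conditional on a concentration hypothesis for the weight spectrum, and it leaves open the comparison with random codes and the case of noise with memory.

We ask how well sparse checks can perform, and which codes perform best. Our main result, Theorem~\ref{thm:opt}, answers both questions for integer moments: among codes of rate at least $1-d/k$ with checks of weight at most $k$, Gallager's codes have the smallest exponent. Theorem~\ref{thm:exact} computes the ensemble exponent, with no spectral hypothesis, for $\rho\in(0,1]\cup[2,3]\cup[4,5]\cup\cdots$. At these orders, Corollaries~\ref{cor:gap} and~\ref{cor:markov} settle the comparison with random codes and treat positive Markov noise.

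Converse bounds for sparse checks go back to Gallager~\cite{gallager}; see also~\cite{sason}. Integer moments averaged over a regular ensemble can be computed by counting types~\cite{glassy,mori}, so at integer $\rho$ the new content is the matching bound for every code. Fractional moments of LDPC partition functions have been studied with the non-rigorous replica method~\cite{kabashima}, and Talagrand~\cite{talagrand} treated them rigorously for the Sherrington--Kirkpatrick model. Hassani, Kudekar, Mondelli and Urbanke~\cite{hkmu} bound the relevant R\'enyi entropy between its values on two erasure channels. Their two bounds coincide at $\rho=1$ and $\rho=2$.

The closest work to our converse is that of Ruozzi~\cite{ruozzi}, who states a Bethe lower bound for weight enumerators. This corresponds to $\rho=1$. His argument compares every graph lift with the base graph, through a rank inequality that fails for some lifts of degree three (Example~\ref{ex:three}). We prove the comparison for the average over large lifts, at every integer $\rho$.

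Several tools are borrowed. Interpolation between checks and side channels comes from~\cite{franz,montanari05}, pinning from~\cite{montanari08,ckpz}, and its combination with a pool of unused sockets from~\cite{cp}. The link between lifts and the Bethe approximation is due to Vontobel~\cite{vontobel}. Iterated two-fold lifts were used for matchings in~\cite{csikvari}, an induction over edges appears in~\cite{sv}, and our doubling lemma is Ginibre's duplication argument~\cite{ginibre}. The new ingredients are a replacement lemma for real powers of a partition function and its use to turn two-fold lifts into uniformly random ones.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:replace} proves the replacement lemma. Sections~\ref{sec:transfer} and~\ref{sec:exact} derive the transfer theorem and the exact exponent. Section~\ref{sec:lifts} bounds random lifts, and Section~\ref{sec:opt} proves optimality.

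%==================================================================
\section{System Model and Notation}
\label{sec:model}
%==================================================================

Logarithms are natural. Fix $\rho>0$ and put $q=1+\rho$ and $\alpha=1/q$. The letter $s$ always denotes an independent fair sign, and $\avg$ is a uniform average.

A binary memoryless symmetric (BMS) channel is a binary symmetric channel (BSC) whose crossover probabilities $p_1,\dots,p_n\in[0,\frac12]$ are i.i.d.\ and known to the receiver. Let $e\in\Fb_2^n$ be the noise and $\Hm\in\Fb_2^{m\times n}$ a parity-check matrix. The \emph{coset guesswork} $G$ is the position of $e$ when $\{e':\Hm e'=\Hm e\}$ is listed in nonincreasing order of probability. It depends on $\Hm$ only through the code $\ker\Hm$.

\begin{definition}[Gallager's ensemble]
Let $1\le d<k$ and $k\mid n$. A \emph{layer} is a uniformly random partition of the $n$ positions into sets of size $k$, with one check on each set. The $(d,k)$ ensemble consists of $d$ independent layers. Its exponent is $\Lambda_{d,k}(\rho)=\lim_n\frac1n\ln\Eb[G^\rho]$, where the expectation is over the code and the channel.
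\end{definition}

\begin{definition}[Tilted channel]
Let $\omega(p)=p^\alpha+(1-p)^\alpha$ and $h_\alpha=\rho^{-1}\ln\Eb[\omega(p_1)^q]$. For a BSC this is the binary R\'enyi entropy. Draw $p$ from the law of $p_1$ reweighted by $\omega^q$, and set
\[
\Theta=s\,\frac{(1-p)^\alpha-p^\alpha}{\omega(p)}.
\]
\end{definition}

Write bits as $\xi_i=(-1)^{e_i}$, and let $\xi_{\partial a}$ be the product of the bits in check $a$. With independent copies $\Theta_i$ of $\Theta$, define
\begin{equation}
M(\Hm)=\Eb\Bigl[\Bigl(\avg_{\xi\in\{\pm1\}^n}\ \prod_{i=1}^n(1+\Theta_i\xi_i)\prod_{a=1}^m(1+s_a\xi_{\partial a})\Bigr)^{q}\Bigr].
\label{eq:M}
\end{equation}

\begin{lemma}[Coset sandwich]
\label{lem:sandwich}
For every $\Hm$, of any rank,
\[
(1+n\ln2)^{-\rho}\ \le\ \frac{\Eb[G^\rho\mid\Hm]}{\exp(n\rho h_\alpha)\,2^{-m\rho}M(\Hm)}\ \le\ 1 .
\]
\end{lemma}

\begin{proof}
For any noise law $P$, Ar{\i}kan's bounds~\cite{arikan} place $\Eb[G^\rho\mid\Hm]$ between $(1+n\ln2)^{-\rho}\Sigma$ and $\Sigma$, where
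\begin{equation}
\Sigma=\sum_{\sigma\in\Fb_2^m}\Bigl(\sum_{\Hm e=\sigma}P(e)^\alpha\Bigr)^q
=2^{-m\rho}\,\Eb\Bigl[\Bigl(\sum_\xi P(\xi)^\alpha\prod_a(1+s_a\xi_{\partial a})\Bigr)^q\Bigr].
\label{eq:arikan}
\end{equation}
Given the $p_i$, we have $P(\xi)^\alpha=\prod_i\omega(p_i)(1+\theta_i\xi_i)/2$ with $\theta_i=((1-p_i)^\alpha-p_i^\alpha)/\omega(p_i)$. Now average over the $p_i$. Giving $\theta_i$ a random sign changes nothing, because the substitution $\xi_i\mapsto-\xi_i$ moves that sign into the $s_a$.
\end{proof}

\begin{definition}[Admissible orders and the check norm]
\label{def:norm}
Put $a_j=\binom{q}{2j}$ for $j\ge0$. We call $\rho$ \emph{admissible} if every $a_j$ is nonnegative, that is, if
\[
\rho\in(0,1]\cup[2,3]\cup[4,5]\cup\cdots .
\]
For a law $y$ on $[-1,1]$, let $y^{(j)}$ be its moment of order $2j$. For admissible $\rho$, set
\[
\|y\|=\Bigl(\sum_{j\ge0}a_j\,\bigl(y^{(j)}\bigr)^{k/(k-1)}\Bigr)^{(k-1)/k}.
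\]
\end{definition}

The expansion $\Eb(1+su)^q=\sum_ja_ju^{2j}$ converges absolutely and uniformly on $[-1,1]$. Hence $1\le\|y\|\le2^\rho$, and $\|y\|$ is weakly continuous in $y$.

\begin{example}[Running example]
\label{ex:run}
Take the BSC with $p=0.1$, $\rho=1$ and $(d,k)=(3,6)$. Then $\Theta=\pm\frac12$ and $h_{1/2}=\ln1.6$. The random-code exponent at rate $\frac12$ is $\ln1.6-\frac12\ln2\approx0.1234$.
\end{example}

%==================================================================
\section{The Replacement Lemma}
\label{sec:replace}
%==================================================================

In this section $\rho>0$ is arbitrary. A \emph{system} on a finite set $I$ is a random function $f:\{\pm1\}^I\to[0,\infty)$ such that $Z(f)=\sum_\xi f(\xi)$ satisfies $0<\Eb Z(f)^q<\infty$.

A \emph{parity factor} is a function $1+X\prod_{i\in S}\xi_i$, where the coupling $X\in[-1,1]$ is symmetric and independent of everything else. Since $1\le\Eb(1+Xu)^q\le2^\rho$ for $|u|\le1$,
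\begin{equation}
\text{inserting a parity factor multiplies $\Eb Z^q$ by a number in $[1,2^\rho]$.}
\label{eq:lip}
\end{equation}
This remains true conditionally on $S$ and on the rest of the system.

\subsection{Pinning}

A \emph{pin} is a factor $1+s\xi_i$ at an independent uniform position $i\in I$. Let $f_T$ be $f$ with $T$ pins, and put $F_f(T)=\ln\Eb Z(f_T)^q$. Write $\Et$ for expectation reweighted by $Z(f_T)^q$, and $\langle\cdot\rangle$ for the average under $f_T/Z(f_T)$. Set $\mu_i=\langle\xi_i\rangle$ and $c_{ij}=\langle\xi_i\xi_j\rangle-\mu_i\mu_j$.

\begin{lemma}[Pinning for real moments]
\label{lem:pin}
Let $\bar q=\max(2,q)$. There is $c_q>0$ such that, for all $f$ and $T$,
\[
F_f(T+2)-2F_f(T+1)+F_f(T)\ \ge\ \ln\Bigl(1+c_q\,\Et\avg_{i,j}|c_{ij}|^{\bar q}\Bigr).
\]
In particular, $F_f$ is convex.
\end{lemma}

\begin{proof}
Put $\phi=\avg_i\Eb_s(1+s\mu_i)^q\in[1,2^\rho]$, so that $\exp(F_f(T+1)-F_f(T))=\Et\phi$. Two further pins multiply $Z$ by $v=u+ss'c_{ij}$, where $u=(1+s\mu_i)(1+s'\mu_j)$. Both $u$ and $v$ lie in $[0,4]$, where
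\[
v^q\ge u^q+qu^\rho(v-u)+c'|v-u|^{\bar q}
\]
for some $c'=c'(q)>0$. Average over $i,j,s,s'$. The first term gives $\phi^2$. The second gives $q\avg_{i,j}c_{ij}t_it_j$ with $t_i=\Eb_s[s(1+s\mu_i)^\rho]$, which is nonnegative because $(c_{ij})$ is a covariance matrix. Thus
\[
\exp\bigl(F_f(T+2)-F_f(T)\bigr)\ge\Et\phi^2+c'\,\Et\avg_{i,j}|c_{ij}|^{\bar q}.
\]
Divide by $(\Et\phi)^2\le\min(\Et\phi^2,4^\rho)$.
\end{proof}

\begin{definition}[Regularized value]
For an integer $L\ge2$, let
\[
\Vc_L(f)=\max_{T\ge0}\bigl[F_f(T)-(T/L-1)^2\bigr].
\]
\end{definition}

By~\eqref{eq:lip}, the increments of $F_f$ lie in $[0,\rho]$. Every maximizer therefore lies in $[L,L+\rho L^2]$, and
\begin{equation}
0\le\Vc_L(f)-\ln\Eb Z(f)^q\le\rho(L+\rho L^2).
\label{eq:reg}
\end{equation}

\subsection{Replacing a Gadget}

A \emph{$(K,C)$-gadget} is a random function $\psi:\{\pm1\}^K\to[0,C]$ with $\Eb\psi(\eta)\ge1/C$ for every $\eta$. Each of its $K$ arguments, called legs, belongs to a class.

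Suppose a system $f$ comes with a pool $R_c\subseteq I$ for each class $c$. The pools may be random and may depend on $f$. To form $f\psi$, send the legs of class $c$ to a uniform sample without replacement from $R_c$, independently over classes, and multiply $f$ by an independent copy of $\psi$ evaluated at those bits.

Let $\mathbf x=(x_c)$ assign a law on $[-1,1]$ to each class. Extend $\psi$ multilinearly and define
\[
\psi[\mathbf x]=\Eb\bigl[\psi(X_1,\dots,X_K)^q\bigr],
\]
where the $X_l$ are independent and each has the law of its class.

\begin{lemma}[Replacement]
\label{lem:replace}
Given $K,C$ and $\varepsilon,\gamma>0$, there are $L_0$ and $n_0$ with the following property. Let $L\ge L_0$ and $|I|\ge n_0$, and let every pool have size at least $\varepsilon|I|$. Let $\psi,\psi_1,\dots,\psi_J$ be $(K,C)$-gadgets with the same leg classes, and suppose that
\[
\psi[\mathbf x]\le\lambda\sum_{j=1}^J\psi_j[\mathbf x]\qquad\text{for all }\mathbf x .
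\]
Then $\Vc_L(f\psi)\le\max_j\Vc_L(f\psi_j)+\ln(\lambda J)+\gamma$.
\end{lemma}

\begin{proof}
Let $T$ attain $\Vc_L(f\psi)$. The symbols $\Et$, $\mu_i$ and $c_{ij}$ refer to $f_T$, without the gadget.

\noindent\textbf{Step 1: Correlations are small.}
Comparing $T$ with $T\pm L$ gives
\[
F_{f\psi}(T+L)+F_{f\psi}(T-L)-2F_{f\psi}(T)\le2.
\]
The gadget bounds and Jensen's inequality give $|F_{f\psi}-F_f|\le q\ln C$. So the same combination for $F_f$ is at most $2+4q\ln C$. That combination equals
\[
\sum_{|j|<L}(L-|j|)\bigl[F_f(T+j+1)-2F_f(T+j)+F_f(T+j-1)\bigr].
\]
All terms are nonnegative. Keeping $j=1$ and applying Lemma~\ref{lem:pin}, we get $\Et\avg|c_{ij}|^{\bar q}=O(1/L)$. With $\kappa=\avg_{i,j}c_{ij}^2$, it follows that $\Et\kappa^{1/4}\to0$ as $L\to\infty$, uniformly in $f$.

\noindent\textbf{Step 2: The legs are nearly independent.}
For any function $|g|\le1$, Cauchy--Schwarz bounds $\sum_i\Cov(\xi_i,g)^2$ by the largest eigenvalue of $(c_{ij})$, which is at most $|I|\kappa^{1/2}$. Hence
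\[
\avg_{i\in R_c}|\Cov(\xi_i,g)|\le\varepsilon^{-1/2}\kappa^{1/4}.
\]
Draw the positions $i_1,\dots,i_K$ with replacement, which changes their law by at most $K^2/(\varepsilon|I|)$ in total variation. Splitting off one bit at a time gives, for every set $S$ of legs,
\[
\Eb_{i_1,\dots,i_K}\Bigl|\Bigl\langle\prod_{l\in S}\xi_{i_l}\Bigr\rangle-\prod_{l\in S}\mu_{i_l}\Bigr|\le K\varepsilon^{-1/2}\kappa^{1/4}.
\]

\noindent\textbf{Step 3: Comparison.}
Let $x_c$ be the empirical law of $(\mu_i)_{i\in R_c}$. A $(K,C)$-gadget $\chi$ has $2^K$ Fourier coefficients, each bounded by $C$. Also, $u\mapsto u^q$ is Lipschitz on $[0,C]$, and $\chi[\mathbf x]\ge C^{-q}$. For large $L$ and $|I|$, Steps~1 and~2 therefore give
\[
\bigl|F_{f\chi}(T)-F_f(T)-\ln\Et\,\chi[\mathbf x]\bigr|\le\gamma/2 .
\]
Applying this to $\psi$ and to each $\psi_j$ yields $F_{f\psi}(T)\le\max_jF_{f\psi_j}(T)+\ln(\lambda J)+\gamma$. Subtract $(T/L-1)^2$ from both sides.
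\end{proof}

%==================================================================
\section{Transfer Theorem: From Checks to Side Channels}
\label{sec:transfer}
%==================================================================

For a system $f$ on $n$ bits, let $f^{\mathrm{chk}}$ be $f$ multiplied by the factors $1+s_a\xi_{\partial a}$ of an independent layer. For a symmetric law $y$ on $[-1,1]$, let $f^y=f\prod_i(1+Y_i\xi_i)$ with independent $Y_i\sim y$.

\begin{theorem}[Transfer Theorem]
\label{thm:transfer}
Let $\rho$ be admissible and $k\ge2$. As $n\to\infty$ through multiples of $k$,
\[
\ln\Eb Z(f^{\mathrm{chk}})^q=\sup_y\bigl[\ln\Eb Z(f^y)^q-n\ln\|y\|\bigr]+o(n),
\]
uniformly over all systems $f$.
\end{theorem}

\begin{proof}
We use one class of legs. A check is a gadget with value $\Phi(x)=\sum_ja_j(x^{(j)})^k$. The \emph{$y$-factor} $\|y\|^{-1/q}(1+Y\xi)$ is a gadget with value $\Psi_y(x)=\|y\|^{-1}\sum_ja_jx^{(j)}y^{(j)}$. Since $a_j\ge0$, H\"older's inequality gives
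\begin{equation}
\Phi(x)^{1/k}=\max_y\Psi_y(x).
\label{eq:holder}
\end{equation}
The maximum is attained by the law of $sX_1\cdots X_{k-1}$, with independent $X_l\sim x$.

Fix $\varepsilon\in(0,1)$. By weak compactness there is a finite set $\Yc$ of symmetric laws, containing the point mass $\delta_0$, such that $\Phi^{1/k}\le\exp(\varepsilon)\max_{y\in\Yc}\Psi_y$. Choose an integer $K\ge1$ with $\ln|\Yc|\le\varepsilon K$. Then take $L$ and $n$ large enough for Lemma~\ref{lem:replace}, with $\gamma=\varepsilon$, to apply to the gadgets below.

Generate the layer by ordering the positions at random and cutting the list into groups of $k$. Call the first $n'$ groups \emph{active}, where $n'$ is the largest multiple of $K$ not exceeding $(1-\varepsilon)n/k$. Leave the other groups empty. By~\eqref{eq:lip}, this changes each logarithm in the statement by $O(\varepsilon n+K)$.

When some active groups are to be replaced, the pool consists of their positions and those of the empty groups. Given all other active groups, the replaced groups are a uniform sample from this pool. So Lemma~\ref{lem:replace} applies.

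\noindent\textbf{Step 1: Lower bound.}
Fix any $y$ and put $y$-factors on all active groups. Replace the groups by checks, one at a time. Since $\Psi_y^k\le\Phi$, each replacement lowers $\Vc_L$ by at most $\varepsilon$. With~\eqref{eq:reg}, this gives the lower bound up to $O(\varepsilon n)+O_\varepsilon(1)$.

\noindent\textbf{Step 2: Removing the checks.}
Start instead with checks on all active groups. We have
\[
\Phi^K\le\exp(\varepsilon kK)\sum_{y\in\Yc}\Psi_y^{kK}.
\]
So any $K$ checks can be replaced by $kK$ $y$-factors, for some $y\in\Yc$, while lowering $\Vc_L$ by at most $(k+2)\varepsilon K$. Repeat until no checks remain. The total loss is $O(\varepsilon n)$.

In the resulting system $f'$, a deterministic number $n_y$ of positions carry a $y$-factor, and the arrangement is uniformly random. Empty positions count as $y=\delta_0$.

\noindent\textbf{Step 3: Passing to one side channel.}
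Put
\[
W=\sum_{y\in\Yc}\frac{n_y}{n\|y\|},\qquad
\bar y=\frac1W\sum_{y\in\Yc}\frac{n_y}{n\|y\|}\,y .
\]
Minkowski's inequality gives $\|\bar y\|\le1/W$. Suppose each position independently received a $y$-factor with probability $n_y/n$. The $q$th moment would then be $W^n\Eb Z(f^{\bar y})^q$, and the counts $(n_y)$ would occur with probability at least $(n+1)^{-|\Yc|}$. Therefore
\[
\Eb Z(f')^q\le(n+1)^{|\Yc|}\,\|\bar y\|^{-n}\,\Eb Z(f^{\bar y})^q .
\]
No error term depends on $f$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

%==================================================================
\section{Exact Exponent of Gallager's Ensemble}
\label{sec:exact}
%==================================================================

For symmetric laws $y_1,\dots,y_d$ on $[-1,1]$ and independent $Y_\ell\sim y_\ell$, define
\[
V(y_1,\dots,y_d)=\Eb\Bigl[\Bigl(\frac{1+\Theta}2\prod_{\ell=1}^d(1+Y_\ell)+\frac{1-\Theta}2\prod_{\ell=1}^d(1-Y_\ell)\Bigr)^q\Bigr].
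\]

\begin{theorem}[Exact LDPC Guesswork Exponent]
\label{thm:exact}
For every BMS channel, all $1\le d<k$ and every admissible $\rho$, the limit $\Lambda_{d,k}(\rho)$ exists and equals
\[
\rho\Bigl(h_\alpha-\frac dk\ln2\Bigr)+\Delta,
\qquad
\Delta=\max_{y_1,\dots,y_d}\ \ln\frac{V(y_1,\dots,y_d)}{\|y_1\|\cdots\|y_d\|}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:transfer} to each layer in turn, with all other factors of~\eqref{eq:M} forming the system $f$. Uniformity in $f$ allows the $d$ suprema to be combined. In the final system the bits do not interact, and its $q$th moment is $V(y_1,\dots,y_d)^n$. Hence $\ln\Eb M(\Hm)=n\Delta+o(n)$, and Lemma~\ref{lem:sandwich} gives the formula. The maximum is attained by weak compactness.
\end{proof}

\begin{corollary}[The cost of sparsity]
\label{cor:gap}
For admissible $\rho$,
\[
\Delta\ge\frac dk\ln\Eb(1+\Theta_1\cdots\Theta_k)^q .
\]
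The right side is positive whenever the channel has positive capacity.
\end{corollary}

\begin{proof}
Let $x$ be the law of $\Theta$, and let every $y_\ell$ be the law $y$ of $\Theta_1\cdots\Theta_{k-1}$. Then $\|y\|=\Phi(x)^{(k-1)/k}$. Condition on $\Theta$, let $\langle\cdot\rangle$ be the average over one bit of mean $\Theta$, and put $\psi_\ell=1+Y_\ell\xi$.

Reweight each $Y_\ell$ by $\langle\psi_\ell\rangle^q$, and let $g(\xi)$ be the reweighted mean of $\psi_\ell/\langle\psi_\ell\rangle$. Then $\langle g\rangle=1$, and Jensen's inequality, used twice, gives
\[
\Eb\Bigl\langle\prod_\ell\psi_\ell\Bigr\rangle^q\ge\bigl(\Eb\langle\psi_1\rangle^q\bigr)^d\langle g^d\rangle^q\ge\bigl(\Eb\langle\psi_1\rangle^q\bigr)^d .
\]
Averaging over $\Theta$ and using Jensen once more, $V(y,\dots,y)\ge\Phi(x)^d$. So $\Delta\ge\frac dk\ln\Phi(x)$. Finally, $\Phi(x)>1$ unless $\Theta=0$ almost surely.
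\end{proof}

At admissible orders this determines the sign left open in~\cite{tavakoli}: in the regime considered there, the LDPC exponent is strictly larger than the random-code exponent.

\begin{corollary}[First and second moments]
\label{cor:closed}
Let $\rho\in\{1,2\}$, $Q=2^\rho$ and $\vartheta=\Eb\Theta^2$. Then $\Delta$ is the maximum over $t\in[0,1]$ of
\[
\ln\frac{(1+(Q-1)\vartheta)(1+(Q-1)t^{k-1})^d+(Q-1)(1-\vartheta)(1-t^{k-1})^d}{Q}
-\frac{d(k-1)}k\ln\bigl(1+(Q-1)t^k\bigr).
\]
\end{corollary}

\begin{proof}
For integer $q$ and a symmetric variable $X\in[-1,1]$, put
\begin{equation}
g_X(\eta)=\Eb\prod_{r=1}^q(1+X\eta_r),\qquad\eta\in\Ac=\{\pm1\}^q .
\label{eq:g}
\end{equation}
Then $V=\avg_\eta g_\Theta\prod_\ell g_{Y_\ell}$, so by H\"older's inequality the $y_\ell$ may be taken equal. For $q\in\{2,3\}$, $g_X$ equals $1+(Q-1)\Eb X^2$ at the two constant vectors and $1-\Eb X^2$ elsewhere. Substitute $\Eb Y^2=t^{k-1}$.
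\end{proof}

\begin{example}
In Example~\ref{ex:run},
\[
\Delta=\max_{0\le t\le1}\Bigl[\ln\bigl(1+\tfrac34t^5+3t^{10}+\tfrac14t^{15}\bigr)-\tfrac52\ln(1+t^6)\Bigr]\approx1.25\times10^{-4}.
\]
Corollary~\ref{cor:gap} gives the lower bound $\frac12\ln(1+2^{-12})\approx1.22\times10^{-4}$.
\end{example}

\begin{corollary}[Noise with memory]
\label{cor:markov}
Let $\rho$ be admissible, and let the noise have an arbitrary law $P$ on $\Fb_2^n$, independent of the code. For $\mathbf y=(y_1,\dots,y_d)$ and independent $Y_{\ell i}\sim y_\ell$, put
\[
A_n(\mathbf y)=\ln\Eb\Bigl[\Bigl(\sum_\xi P(\xi)^\alpha\prod_{\ell,i}(1+Y_{\ell i}\xi_i)\Bigr)^q\Bigr].
\]
For the $(d,k)$ ensemble, uniformly in $P$,
\[
\frac1n\ln\Eb[G^\rho]=\sup_{\mathbf y}\Bigl[\frac{A_n(\mathbf y)}n-\sum_\ell\ln\|y_\ell\|\Bigr]-\rho\,\frac dk\ln2+o(1).
\]
For a stationary Markov chain with positive transition probabilities, $A_n/n$ converges uniformly in $\mathbf y$. The exponent then exists and is obtained by substituting this limit.
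\end{corollary}

\begin{proof}
Use~\eqref{eq:arikan} and apply Theorem~\ref{thm:transfer} to each layer. In the Markov case, the probability of a concatenation is within a constant factor of the product of the probabilities of its two parts. So $|A_{n+n'}-A_n-A_{n'}|$ is bounded uniformly in $n,n',\mathbf y$, which gives uniform convergence.
\end{proof}

%==================================================================
\section{The Random-Lift Bound}
\label{sec:lifts}
%==================================================================

From now on $\rho$ is a positive integer.

\subsection{Two-Fold Lifts}

A \emph{network} $\mathcal N$ is a finite set of bits with a fixed list of parity factors. Its moment is
\[
M(\mathcal N)=\Eb\Bigl[\Bigl(\avg_\xi\prod_a(1+X_a\xi_{\partial a})\Bigr)^q\Bigr],
\]
of which~\eqref{eq:M} is a special case. A \emph{two-fold lift} has two copies of each bit and two independent copies of each factor. For each incidence between a bit and a factor, the copies are joined either straight or crossed.

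\begin{lemma}[Doubling]
\label{lem:double}
Every two-fold lift $\mathcal N'$ of $\mathcal N$ satisfies $M(\mathcal N')\le M(\mathcal N)^2$.
\end{lemma}

\begin{proof}
Expanding the $q$th power gives each bit a label in the group $\Ac$ and turns factor $a$ into $g_a=g_{X_a}$, as in~\eqref{eq:g}. Write the labels of the two copies of bit $i$ as $u_i$ and $u_iv_i$. Let $t_a$ be the product of the $v_i$ over the crossed incidences of $a$. Then
\[
M(\mathcal N')=\avg_v\,\avg_u\prod_aB_a(u_{\partial a}t_a),
\qquad B_a(\eta)=g_a(\eta)\,g_a(\eta v_{\partial a}).
\]
With independent copies $X,X'$ of $X_a$ and $z=v_{\partial a}$,
\[
B_a(\eta)=\Eb\prod_{r=1}^q\bigl[(1+z_rXX')+\eta_r(X+z_rX')\bigr].
\]
Each Fourier coefficient of $B_a$ therefore has the form
\[
\Eb\bigl[(1+XX')^{j_1}(1-XX')^{j_2}(X+X')^{j_3}(X-X')^{j_4}\bigr].
\]
If $j_4$ is odd, exchanging $X$ and $X'$ shows that it vanishes. If $j_4$ is even and $j_3$ is odd, negating both shows that it vanishes. Otherwise the integrand is nonnegative.

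For fixed $v$, the average over $u$ is thus a nonnegative combination of characters of $(t_a)$, with coefficients independent of the crossings. It is largest when every $t_a$ is the identity, which is the case of two disjoint copies.
\end{proof}

An \emph{$N$-lift} of $\Hm$ replaces each $1$ by an $N\times N$ permutation matrix and each $0$ by a zero block. Lemma~\ref{lem:double} does not extend to every such lift.

\begin{example}[A three-fold lift can increase the moment]
\label{ex:three}
Let $\Pi$ be the cyclic shift of order three, and consider
\[
\Hm=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},\qquad
\Hm'=\begin{pmatrix}I&\Pi&0\\I&I&I\\0&\Pi^2&I\end{pmatrix}.
\]
Over $\Fb_2$ the matrix $\Hm$ is invertible, whereas $\Hm'$ annihilates $(\Pi u,u,\Pi^2u)$ for every $u$ of even weight. By~\eqref{eq:arikan}, $M(\Hm')>M(\Hm)^3$ on any BSC with $p>0$. The same pair contradicts the rank inequality of~\cite[Lemma~5.5]{ruozzi}.
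\end{example}

\subsection{Large Random Lifts}

Let $\Hm^{[N]}$ be the $N$-lift with independent uniform permutations.

\begin{theorem}[Random-Lift Bound]
\label{thm:lift}
For every BMS channel, positive integer $\rho$ and binary matrix $\Hm$,
\[
\limsup_{N\to\infty}\frac1N\ln\Eb M(\Hm^{[N]})\le\ln M(\Hm).
\]
\end{theorem}

\begin{proof}
We randomize the edges of the Tanner graph one at a time. Call the $u$th copies of all bits and checks \emph{sheet} $u$. Fix a set $\Ec$ of edges and an edge $\ed\notin\Ec$. Let $W(\pi)$ be the mean of $M$ over lifts with the permutation $\pi$ on $\ed$, independent uniform permutations on $\Ec$, and the identity elsewhere. The lift with the identity on every edge has moment $M(\Hm)^N$, so it suffices to prove
\begin{equation}
\ln\Eb_\pi W(\pi)\le\ln W(\mathrm{id})+o(N).
\label{eq:oneedge}
\end{equation}

Relabeling the sheets shows that $W(\pi)$ depends only on the cycle type of $\pi$. Fix a power of two $b^*$. For $b\mid b^*$, let $W_b$ be the value of $W$ when $b^*\lfloor N/b^*\rfloor$ sheets lie in $b$-cycles and the others are fixed. Steps~1--3 show that, whenever $2b\mid b^*$,
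\begin{equation}
\ln W_{2b}\le\ln W_b+o(N).
\label{eq:doubling}
\end{equation}
In these steps, implied constants depend only on $\Hm$, $\rho$ and $b$.

\noindent\textbf{Step 1: Opening some edges.}
For each edge $(i,a)\in\Ec$ and each sheet $u$, introduce a new uniform bit $\zeta_{ia,u}$. Let the $u$th copy of check $a$ use it in place of a copy of bit $i$. The edge now has two lists of \emph{sockets}, $(\zeta_{ia,u})_u$ and $(\xi_{i,u})_u$. Order all lists independently at random, and \emph{link} the two sockets in each position by a parity factor $1+s\zeta\xi$.

Averaging over $\zeta$ restores the edge, since the sign $s$ is absorbed by the check. So this system has $\Eb Z^q=W(\pi)$. Fix a small $\varepsilon>0$, take $N\ge1/\varepsilon$, and delete the links in the last $\lceil\varepsilon N\rceil$ positions for each edge. By~\eqref{eq:lip}, $\ln\Eb Z^q$ changes by $O(\varepsilon N)$.

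We pass from $b$-cycles to $2b$-cycles by merging two cycles at a time. Consider one merge, let $B$ be its set of $2b$ sheets, and fix a large $L$.

\noindent\textbf{Step 2: Isolating the sheets of $B$.}
Let $\mathcal G$ be the event that every socket of $B$ is linked to a socket outside $B$. Exchanging two entries of one list alters at most two links. By~\eqref{eq:lip}, it changes the conditional $q$th moment by a factor of at most $4^\rho$, whatever the number of pins. Given the other lists, a specified socket therefore occupies a specified position with probability at most $4^\rho/N$, under both the original and the reweighted law.

Each of the $O(1)$ sockets of $B$ has at most $\lceil\varepsilon N\rceil+2b$ forbidden positions. So $\mathcal G$ has probability $1-O(\varepsilon)$ under both laws. Conditioning on $\mathcal G$ multiplies the $q$th moment by the ratio of these two probabilities, and hence changes $\Vc_L$ by $O(\varepsilon)$.

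At most $L+\rho L^2$ pins are relevant to $\Vc_L$, and they all avoid $B$ with probability $1-o(1)$. By~\eqref{eq:lip}, their positions affect the moment by a bounded factor. We may thus place all pins outside $B$ and average out the bits of $B$, changing $\Vc_L$ by a further $o(1)$.

The systems before and after the merge now have the forms $f\psi_{\mathrm{old}}$ and $f\psi_{\mathrm{new}}$, with the same $f$. Here $f$ contains the factors lying entirely outside $B$. There is one pool for each list, consisting of its $\lceil\varepsilon N\rceil+2b$ outside sockets that have no link in $f$. Given $f$ and the pools, the partners of the sockets of $B$ are uniform samples without replacement, independently over pools.

Each gadget is the average, over the bits of $B$, of the product of the factors inside $B$ and the links leaving $B$. It is bounded by a constant and has mean one.

\noindent\textbf{Step 3: Comparing the gadgets.}
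Fix laws $\mathbf x$ for the pools. Substituting $X$ for the outside bit turns a link into a one-bit parity factor with symmetric coupling $sX$. The law of this coupling depends only on the list.

Let $\mathcal N$ be the network formed by one $b$-cycle of sheets with these one-bit factors. Then $\psi_{\mathrm{old}}[\mathbf x]=M(\mathcal N)^2$. A $2b$-cycle is a two-fold lift of a $b$-cycle, so Lemma~\ref{lem:double} gives $\psi_{\mathrm{new}}[\mathbf x]\le\psi_{\mathrm{old}}[\mathbf x]$.

By Lemma~\ref{lem:replace} with $\gamma=\varepsilon$, together with Step~2, each merge increases $\Vc_L$ by at most $O(\varepsilon)+o(1)$. Sum over the at most $N$ merges and use~\eqref{eq:reg}. Letting $N\to\infty$ and then $\varepsilon\to0$ proves~\eqref{eq:doubling}. If $\Ec$ is empty, Lemma~\ref{lem:double} gives~\eqref{eq:doubling} directly.

\noindent\textbf{Step 4: From long cycles to uniform permutations.}
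Iterating~\eqref{eq:doubling} gives $\ln W_{b^*}\le\ln W(\mathrm{id})+o(N)$. Suppose $\pi$ has $c(\pi)$ cycles. Write them one after another, cut the resulting list into $b^*$-cycles, and fix any leftover sheets. This alters at most $c(\pi)+N/b^*+b^*$ values of $\pi$, and hence at most that many checks. By~\eqref{eq:lip},
\[
\Eb_\pi W(\pi)\le2^{\rho(N/b^*+b^*)}\,W_{b^*}\,\Eb\,2^{\rho c(\pi)}.
\]
The last expectation equals $\binom{N+2^\rho-1}{N}$, which is polynomial in $N$. Letting $N\to\infty$ and then $b^*\to\infty$ proves~\eqref{eq:oneedge}.
\end{proof}

\begin{remark}[Bethe interpretation]
By Vontobel's characterization~\cite{vontobel}, the left side of Theorem~\ref{thm:lift} is the logarithm of the Bethe approximation to $M(\Hm)$, viewed as a sum over labels in $\Ac$. The case $\rho=1$ thus gives a proof of the binary weight-enumerator bound stated in~\cite{ruozzi}. We do not use this interpretation below.
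\end{remark}

%==================================================================
\section{Proof of the Main Theorem}
\label{sec:opt}
%==================================================================

\begin{theorem}[Optimality of Gallager's Ensemble]
\label{thm:opt}
Fix a BMS channel, integers $1\le d<k$ and a positive integer $\rho$. Let $\mathcal C$ be a binary linear code of any length $n$ and rate at least $1-d/k$, defined by parity checks of weight at most $k$. Then
\begin{equation}
\Eb[G^\rho\mid\mathcal C]\ \ge\ (1+n\ln2)^{-\rho}\exp\bigl(n\Lambda_{d,k}(\rho)\bigr).
\label{eq:main}
\end{equation}
Conversely, for each $\varepsilon>0$, a code drawn from the $(d,k)$ ensemble satisfies $\Eb[G^\rho\mid\mathcal C]\le\exp(n(\Lambda_{d,k}(\rho)+\varepsilon))$ except with exponentially small probability.
\end{theorem}

\begin{proof}
Put $S(\Hm)=2^{-m\rho}M(\Hm)$ and $w=2^{-q}g_\Theta$, a probability law on $\Ac$. Let $\mathbf1$ be the identity of $\Ac$. For a fair sign $s$, the function $g_s$ is $2^\rho$ times the indicator of $\{\pm\mathbf1\}$. Thus $S(\Hm)$ is the probability that i.i.d.\ labels with law $w$ \emph{satisfy} every check, meaning that their product over the check is $\pm\mathbf1$.

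Let $\tau$ range over the exchangeable laws on satisfying $k$-tuples with entries in the support of $w$, and let $\beta$ be the marginal of $\tau$. Write $\Ent$ for Shannon entropy and $D$ for relative entropy, and define
\[
J(\tau)=k\Ent(\beta)-\Ent(\tau)\ge0,\qquad
\Gamma=\max_\tau\Bigl[-D(\beta\|w)-\frac dk\,J(\tau)\Bigr].
\]

\noindent\textbf{Step 1: The ensemble average.}
The labels have type $\beta$ with probability at most $\exp(-nD(\beta\|w))$. Given such labels, the $n/k$ tuples of a random layer have a specified type $\tau'$ with probability at most
\[
n^{O(1)}\exp\Bigl(\frac nk\Ent(\tau')-n\Ent(\beta)\Bigr).
\]
If $\tau'$ can occur, its symmetrization has marginal $\beta$ and entropy at least $\Ent(\tau')$. The layers are independent and there are polynomially many types. Hence
\begin{equation}
\Eb S(\Hm)\le n^{O(1)}\exp(n\Gamma).
\label{eq:upper}
\end{equation}

\noindent\textbf{Step 2: Rows of weight exactly $k$.}
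Let $\Hm$ be any $m\times n$ matrix with such rows. Take a rational $\tau$ and an $N$ divisible by its denominators. The probability that, for each $i$, the $N$ copies of bit $i$ have labels of type $\beta$ is $\exp(-NnD(\beta\|w)+o(N))$.

Given such labels, the copies of a check in $\Hm^{[N]}$ see $k$ independent uniform sequences of type $\beta$. These have joint type $\tau$ with probability $\exp(-NJ(\tau)+o(N))$, independently over the $m$ checks. On this event all checks are satisfied. Theorem~\ref{thm:lift} now gives
\begin{equation}
\ln S(\Hm)\ge-nD(\beta\|w)-mJ(\tau).
\label{eq:lower}
\end{equation}
By continuity this holds for all $\tau$. The column weights play no role.

\noindent\textbf{Step 3: Lighter rows.}
Suppose the rows have weight at most $k$. Since $S$ is multiplicative under direct sums, we may assume $n\ge k$. Take $t+1$ blocks of $n$ bits and place a copy of $\Hm$ on each of the first $t$. Complete every row on block $j$ to weight $k$ using bits of block $j+1$. Call the result $\Hm_t$.

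Condition on the labels of all blocks except the first. The checks on the first block are then those of $\Hm$, each shifted by a fixed element of $\Ac$. Both $w$ and the indicator of $\{\pm\mathbf1\}$ have nonnegative Fourier coefficients, so the shifted checks are satisfied with probability at most $S(\Hm)$. The first block appears in no other check. By induction, $S(\Hm_t)\le S(\Hm)^t$.

Apply~\eqref{eq:lower} to $\Hm_t$, divide by $t$, and let $t\to\infty$. This proves~\eqref{eq:lower} for $\Hm$.

\noindent\textbf{Step 4: Matching the bounds.}
Choose a basis among the checks defining $\mathcal C$. The resulting matrix has $m\le nd/k$ rows. Since $J\ge0$, inequality~\eqref{eq:lower} gives $S(\Hm)\ge\exp(n\Gamma)$.

The same bound holds for every member of the ensemble. With~\eqref{eq:upper} and Lemma~\ref{lem:sandwich}, this shows that $\Lambda_{d,k}(\rho)=\rho h_\alpha+\Gamma$. Lemma~\ref{lem:sandwich} applied to $\mathcal C$ gives~\eqref{eq:main}. The last assertion follows from Markov's inequality.
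\end{proof}

\begin{remark}[Operational meaning]
The class in Theorem~\ref{thm:opt} includes irregular, protograph, spatially coupled and algebraic codes, with or without short cycles, provided they meet the rate and row-weight constraints. None of them improves the exponent of any integer moment. In particular, if some sequence of codes in the class needs a subexponential expected number of guesses on a channel, then so does Gallager's ensemble.
\end{remark}

%==================================================================
\section{Conclusion}
%==================================================================

For integer $\rho$ and every BMS channel, we determined the smallest coset-guesswork exponent available at rate at least $1-d/k$ with checks of weight at most $k$, and showed that Gallager's ensemble attains it. For all admissible real $\rho$, the transfer theorem gives the ensemble exponent, its strict gap from the random-code expression, and its value under positive Markov noise. Both arguments rest on Lemma~\ref{lem:replace}, combined with H\"older's inequality in one case and Ginibre's duplication in the other.

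Two restrictions remain. For $\rho\in(1,2)\cup(3,4)\cup\cdots$, some coefficients $\binom{1+\rho}{2j}$ are negative, our proof of~\eqref{eq:holder} does not apply, and we have not determined the exponent. Also, Lemma~\ref{lem:double} needs an integer number of copies. At non-integer orders our formula therefore concerns the ensemble average only, and we make no claim about optimality or individual codes.

\begin{thebibliography}{99}

\bibitem{massey} J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE ISIT}, 1994.

\bibitem{arikan} E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{grand} K.~R. Duffy, J.~Li, and M.~M\'edard, ``Capacity-achieving guessing random additive noise decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{tavakoli} H.~Tavakoli, ``Guesswork under linear constraints: Exact exponent for coset decoding,'' arXiv:2607.00205, 2026.

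\bibitem{gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{sason} I.~Sason and R.~Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{glassy} A.~Montanari, ``The glassy phase of Gallager codes,'' \emph{Eur. Phys. J. B}, vol.~23, 2001.

\bibitem{mori} R.~Mori, ``Connection between annealed free energy and belief propagation on random factor graph ensembles,'' arXiv:1102.3132, 2011.

\bibitem{kabashima} Y.~Kabashima, N.~Sazuka, K.~Nakamura, and D.~Saad, ``Tighter decoding reliability bound for Gallager's error-correcting code,'' \emph{Phys. Rev. E}, vol.~64, 2001.

\bibitem{talagrand} M.~Talagrand, ``Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis,'' \emph{J. Stat. Phys.}, vol.~126, 2007.

\bibitem{hkmu} H.~Hassani, S.~Kudekar, M.~Mondelli, and R.~Urbanke, ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.

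\bibitem{ruozzi} N.~Ruozzi, ``Beyond log-supermodularity: Lower bounds and the Bethe partition function,'' in \emph{Proc. UAI}, 2013, arXiv:1309.6859.

\bibitem{franz} S.~Franz and M.~Leone, ``Replica bounds for optimization problems and diluted spin systems,'' \emph{J. Stat. Phys.}, vol.~111, 2003.

\bibitem{montanari05} A.~Montanari, ``Tight bounds for LDPC and LDGM codes under MAP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{montanari08} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.

\bibitem{ckpz} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, and L.~Zdeborov\'a, ``Information-theoretic thresholds from the cavity method,'' \emph{Adv. Math.}, vol.~333, 2018.

\bibitem{cp} A.~Coja-Oghlan and W.~Perkins, ``Spin systems on Bethe lattices,'' \emph{Commun. Math. Phys.}, vol.~372, 2019.

\bibitem{vontobel} P.~O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

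\bibitem{csikvari} P.~Csikv\'ari, ``Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems,'' \emph{J. Eur. Math. Soc.}, vol.~19, 2017.

\bibitem{sv} D.~Straszak and N.~K. Vishnoi, ``Belief propagation, Bethe approximation and polynomials,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{ginibre} J.~Ginibre, ``General formulation of Griffiths' inequalities,'' \emph{Commun. Math. Phys.}, vol.~16, 1970.

\end{thebibliography}

\end{document}
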